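# Bandit Convex Optimization in Markov Decision Processes with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the loss of a policy is a convex function of $m$ expected measurements of its trajectory. An adaptive adversary picks a new function in every episode, the learner observes one noisy value of it, and the transitions are unknown. We reduce this problem to optimistic planning and policy evaluation. For linear MDPs with feature dimension $d$ and horizon $H$, the reduction gives a polynomial-time algorithm with high-probability regret $\tilde O(m^6H\sqrt{d(d^2+m)T})$ over $T$ episodes, for any number of states. It also gives $\sqrt T$ regret for finite model classes of bounded coverability, including low-rank MDPs with unknown features. The main tool is a bandit convex optimization method that is not given its decision set and cannot play the points it requests exactly.

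## 1 Introduction

Many objectives in reinforcement learning are not expected sums of rewards. Matching a target behavior and balancing several costs are both convex functions of the expected features of a policy. In applications the objective may also change over time, and the learner may be told only how well it did.

Moreno et al. (2025) formalized this problem as online convex reinforcement learning with bandit feedback. They obtained regret of order $T^{3/4}$ in tabular Markov decision processes (MDPs), provided that the transitions are known or satisfy an additional structural condition. For large state spaces, efficient algorithms with $\sqrt T$ regret under bandit feedback were found only recently, and only for linear losses (Liu, Wei and Zhou, 2026; Kulkarni et al., 2026). Can $\sqrt T$ regret be achieved efficiently when the losses are convex, the state space is large, and the transitions are unknown?

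The difficulty is the decision set. With function approximation, the learner has no explicit convex description of the feature vectors it can achieve. It has only an approximate planner, whose error varies with the direction queried and with the data collected. Running a bandit convex optimization algorithm on an estimate of this set therefore meets both an inconsistent feasibility oracle and biased feedback.

Our algorithm, Probe-and-Steer, has two parts. The first uses the planner either to steer close to a requested point or to separate that point from the decision set. The second chooses the requests. It keeps a log-concave density, plays a bandit algorithm on $2m+1$ probes near the mean, and updates the density when a request is refused or the probes reveal variation in the loss. Each update pays for the estimation errors made since the previous one, whether they came from noise or from imprecise steering.

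Our main contribution is a positive answer to the question above. Any planner whose error certificates sum to $W$ yields regret $\tilde O(m^{11/2}(W+\sqrt T))$ with polynomial overhead. We construct such planners for linear MDPs and for coverable model classes. The bounds hold with high probability against adaptive adversaries. Their dependence on $T$ is optimal up to logarithms, since two-armed bandits are a special case (Auer et al., 2002). We do not claim optimal dependence on the other parameters.

### 1.1 Related Work

Rosenberg and Mansour (2019) obtain $\sqrt T$ regret for convex criteria in unknown tabular MDPs when each loss function is revealed in full. Moreno et al. (2025) treat both that setting and bandit feedback. We know of no earlier result for adversarial convex losses with bandit feedback and function approximation.

For linear losses in linear MDPs, Liu, Wei and Zimmert (2024) give an inefficient $\sqrt T$ algorithm and an efficient $T^{3/4}$ algorithm. The two 2026 papers cited above close this gap. Liu, Wei and Zimmert (2025) study more general transition classes, again with losses that are linear in the occupancy measure. Viewing an unknown environment as a source of errors in a linear bandit is an idea of Cohen et al. (2021), and it is also used by van Erven et al. (2025).

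In bandit convex optimization, Bubeck, Lee and Eldan (2017) gave the first polynomial-time algorithm with $\mathrm{poly}(m)\sqrt T$ regret. Fokkema et al. (2024) obtain $\tilde O(m^{3.5}\sqrt T)$ efficiently, and Bakhtiari et al. (2026) obtain $\tilde O(m^{3/2}\sqrt T)$. These bounds depend on $m$ more mildly than ours. They assume that the decision set is available and that feedback comes from the requested point.

We reuse several ideas:

- Hazan and Li (2016) run a finite-armed algorithm between geometric updates, on an exponentially large grid.
- Bubeck et al. (2017) use exponential weights on convex surrogates. They and Fokkema et al. (2024) add corrections that protect distant comparators.
- The gradient estimator is from Flaxman et al. (2005), and cutting near an estimated centroid is from Bertsimas and Vempala (2004).
- Steering is a Blackwell (1956) argument, close to the use of approximation oracles by Kakade, Kalai and Ligett (2009).
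- Our certificates are a vector version of those of Dann et al. (2019).

Section 2 defines the problem, and Section 3 describes the planners. The algorithm appears in Section 4 and is analyzed in Section 5. The planners are constructed in the appendices.

## 2 Problem Formulation

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, an initial state $s_1$, and unknown transition kernels $P=(P_1,\dots,P_H)$. We write $P_hV(s,a)=\int V(s')P_h(ds'|s,a)$. Policies may be randomized and history dependent. In particular, a *mixture*, which draws one of finitely many policies at the start of the episode, is a policy.

The learner knows measurement maps $\psi_h:\mathcal S\times\mathcal A\to\mathbb R^m$ with $\|\psi_h\|\le 1/H$. Unmarked norms are Euclidean, and $B$ is the unit ball. Define

$$\mu(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H\psi_h(s_h,a_h)\Big],\qquad K=\{\mu(\pi):\pi\text{ a policy}\}.$$

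The set $K\subseteq B$ is convex and unknown. The losses $f_t:K\to[-1,1]$ are convex and $1$-Lipschitz. In the analysis we extend them to $\mathbb R^m$ by $z\mapsto\inf_{x\in K}\{f_t(x)+\|z-x\|\}$, which preserves convexity and the Lipschitz constant.

> **Algorithm 1: Interaction protocol.** In episode $t=1,\dots,T$:
>
> 1. The adversary chooses a hidden $f_t$, which may depend on all earlier episodes.
> 2. The learner chooses a policy $\pi_t$. Write $x_t=\mu(\pi_t)$.
> 3. The learner executes $\pi_t$, and observes the trajectory and a number $c_t\in[-1,1]$. Conditionally on everything up to step 2, the mean of $c_t$ is $f_t(x_t)$.

The noise in $c_t$ may be correlated with the trajectory. The regret is

$$R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in K}\sum_{t=1}^Tf_t(x).$$

**Example 2.1.** The loss $f_t(x)=\frac12\|x-x_t^\circ\|$ with $x_t^\circ\in B$ asks the learner to match a moving target that it never sees.

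**Example 2.2.** The loss $f_t(x)=\max_i\langle\vartheta_{t,i},x\rangle$ with $\vartheta_{t,i}\in B$ is the worst of several hidden expected costs.

**Example 2.3.** If $f_t$ is linear, then $c_t$ can be the realized cost of the trajectory. This is aggregate bandit feedback.

We consider two families of MDPs.

**Definition 2.1** (Jin et al., 2020). The MDP is *linear* if $P_h(\cdot|s,a)=\langle\phi(s,a),\nu_h(\cdot)\rangle$. Here $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is known with $\|\phi\|\le1$, and the unknown vector measures satisfy $\|\int V\,d\nu_h\|\le\sqrt d\,\|V\|_\infty$.

The measurements need not be related to $\phi$. Placing $\phi/H$ in the $h$-th block of $\mathbb R^{dH}$ allows losses that depend on all the expected features.

**Definition 2.2** (Xie et al., 2023). The MDP is *$C$-coverable* if there are distributions $\varrho_h$ such that, under every policy, the law of $(s_h,a_h)$ has density at most $C$ with respect to $\varrho_h$.

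A low-rank MDP has the factorization of Definition 2.1 with unknown $\phi$, and it is $2d|\mathcal A|$-coverable. Indeed, the possible laws of $s_h$ span at most $d$ dimensions. One can take $\varrho_h$ to be the average of a $2$-approximate barycentric spanner of these laws, paired with a uniform action.

Running times count arithmetic operations and evaluations of $\phi$ and $\psi$. The notation $\tilde O$ hides logarithms of $T,m,d,H,|\mathcal A|$ and $1/\delta$.

## 3 Certified Planners

The algorithm accesses the transitions through the following interface.

**Definition 3.1.** A *planner* sees all past trajectories and may be queried repeatedly before each episode. Given a unit vector $\theta\in\mathbb R^m$, it returns a policy $\pi$, an estimate $\hat x\in B$ and a width $b\in[0,2]$. The answer is *correct* if

$$\|\hat x-\mu(\pi)\|\le b\qquad\text{and}\qquad\sup_{x\in K}\langle\theta,x\rangle\le\langle\theta,\mu(\pi)\rangle+b.\tag{1}$$

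The planner has *budget $W$ at confidence $\delta$* if the following holds for every learner that executes, in each episode, one of the policies returned for that episode. With probability at least $1-\delta$, all answers are correct and the widths of the $T$ executed policies sum to at most $W$.

Only executed policies are charged, so a planner may remain inaccurate in most directions. The definition does not involve the losses. The next two theorems are proved in Appendices A and B.

**Theorem 3.1.** Linear MDPs have a planner with budget $\tilde O(H\sqrt{md(d^2+m)T})$. Each query takes time polynomial in $m,d,H,|\mathcal A|$ and $T$.

**Theorem 3.2.** Suppose that the MDP is $C$-coverable and that $P$ belongs to a known finite class $\mathcal P$. Then there is a planner with budget

$$8H\sqrt{C\big(C+2\ln(H|\mathcal P|/\delta)\big)\,T\ln(1+T)}.$$

Each query requires likelihood computation, planning and policy evaluation in the members of $\mathcal P$.

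## 4 The Algorithm

In each episode, Algorithm 3 selects a target $y_t\in\mathbb R^m$ and Algorithm 2 converts it into a policy. Throughout, $r=1/T$.

### 4.1 Steering

The procedure repeatedly queries the planner in the direction of its accumulated shortfall from the target.

> **Algorithm 2: Steer$(y)$.** Set $\zeta_0=0$. For $i=1,\dots,T$:
>
> 1. Let $\theta_i=\zeta_{i-1}/\|\zeta_{i-1}\|$, or any unit vector if $\zeta_{i-1}=0$. Query the planner to get $(\pi^i,\hat x_i,b_i)$.
> 2. Let $\Delta_i=y-\hat x_i-(2b_i+r)\theta_i$.
> 3. If $\langle\theta_i,\Delta_i\rangle>0$, **reject**: return $\pi^i$ and the halfspace $\mathcal H=\{x:\langle\theta_i,x\rangle\le\langle\theta_i,y\rangle\}$.
> 4. Otherwise set $\zeta_i=\zeta_{i-1}+\Delta_i$.
>
> If no iteration rejects, **accept**: return the uniform mixture of $\pi^1,\dots,\pi^T$.

**Lemma 4.1.** Suppose that $\|y\|\le2$ and that all answers are correct. If Steer rejects, then $K+rB\subseteq\mathcal H$. If it accepts and returns $\pi$, then

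$$\|\mu(\pi)-y\|\le3\bar b+9/\sqrt T,\qquad\text{where }\bar b=\frac1T\sum_ib_i.$$

*Proof.* At a rejection, (1) shows that every $x\in K+rB$ satisfies

$$\langle\theta_i,x\rangle\le\langle\theta_i,\hat x_i\rangle+2b_i+r<\langle\theta_i,y\rangle.$$

If there is no rejection, then $\langle\zeta_{i-1},\Delta_i\rangle\le0$ and $\|\Delta_i\|\le8$ for all $i$. Hence $\|\zeta_T\|^2\le64T$. The claim follows from (1) and the identity

$$y-\mu(\pi)=\frac{\zeta_T}{T}+\frac1T\sum_i\big(\hat x_i-\mu(\pi^i)+(2b_i+r)\theta_i\big).\qquad\square$$

### 4.2 Choosing the Targets

Let $\lambda>0$ be a sufficiently small absolute constant, and let $W$ be the planner's budget. Set

$$n=2m+1,\qquad\iota=\ln\frac{3mT}{\delta},\qquad E=3W+15\sqrt{T\iota},$$

$$\rho=\frac1{40},\qquad\sigma=\frac{\lambda\rho}{\sqrt m},\qquad\gamma=\frac\lambda m,\qquad\xi=\frac{\lambda\gamma}m,$$

$$\alpha=\frac{\lambda}{n\sqrt T},\qquad\eta=\frac{\lambda^5}{m^4\sqrt{T\iota}+m^{9/2}E}.$$

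The algorithm keeps a log-concave density $p$ supported in $2B$. A *frame* for $p$ is an invertible affine map $M$ such that $Z=M^{-1}(X)$, with $X\sim p$, satisfies

$$\|\mathbb EZ\|\le\sigma,\qquad I\preceq\operatorname{Cov}(Z)\preceq2I.\tag{2}$$

Section 5.3 shows how to compute one. The *probes* are the $n$ points $\mathcal U=\{0,\pm\rho e_1,\dots,\pm\rho e_m\}$, in frame coordinates.

> **Algorithm 3: Probe-and-Steer.** Start with $p$ uniform on $2B$. Run the following phases until $T$ episodes have been played.
>
> **Start of a phase.** Compute a frame $M$ for $p$. Set $\hat F(u)=0$ and $\hat g_u=0$ for all $u\in\mathcal U$. Write $\hat v_u=\hat F(u)-\hat F(0)$.
>
> **Episode $t$ of the phase.**
>
> 1. Let $\tilde q_t(u)\propto\exp(-\alpha\hat F(u)/\eta)$ and $q_t=(1-\lambda)\tilde q_t+\lambda/n$.
> 2. Draw $u_t\sim q_t$ and an independent uniform unit vector $w_t$. Set $y_t=M(u_t+\sigma w_t)$.
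> 3. Play the policy returned by Steer$(y_t)$ and observe $c_t$.
> 4. If Steer rejected, end the phase.
> 5. Otherwise add $\dfrac{\eta c_t}{q_t(u_t)}$ to $\hat F(u_t)$, and add $\dfrac{\eta c_t}{q_t(u_t)}\cdot\dfrac m\sigma w_t$ to $\hat g_{u_t}$. End the phase if $\max_u\hat v_u\ge\gamma$.
>
> **End of a phase.** Let $\mathcal H$ be the halfspace returned by the rejection, or $\mathbb R^m$ if there was none. Define
> $$\hat\ell_u(z)=\hat v_u+2\langle\hat g_0,u\rangle+\langle\hat g_u,z-3u\rangle,\qquad\hat\ell=\max_{u\in\mathcal U}\hat\ell_u.$$
> Replace $p$ by
> $$p'(x)\ \propto\ p(x)^{1-3\xi}\,\exp\big(-\hat\ell(M^{-1}(x))\big)\,\mathbb 1\{x\in\mathcal H\}.\tag{3}$$

Since $\hat\ell$ is convex, the update preserves log-concavity. We will see that $\hat\ell$ is nearly a lower bound on the loss accumulated in the phase. Its error grows with the distance from the probes, and the exponent $1-3\xi$ compensates for this by giving extra weight to distant points.

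A phase is *complete* if it ended in step 4 or 5. Only the last phase can be incomplete, and in the analysis we apply (3) to it as well.

## 5 Analysis

We first bound the total distance between the accepted targets and the points actually played. We then show that the regret of a phase is at most the increase of $\ln p$ at the comparator. Summing over phases gives the main result.

**Theorem 5.1.** Given a planner with budget $W$ at confidence $\delta$, Probe-and-Steer satisfies, with probability at least $1-4\delta$,

$$R_T=O\Big(m^{11/2}\big(W+\sqrt{T\iota}\big)\ln(2T)\Big).$$

It makes at most $T$ planner queries per episode. Its remaining computation is polynomial in $m$, $T$ and $\ln(1/\delta)$.

Substituting Theorems 3.1 and 3.2 gives two corollaries.

**Corollary 5.1.** In a linear MDP, a polynomial-time algorithm achieves $R_T=\tilde O(m^6H\sqrt{d(d^2+m)T})$ with high probability.

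**Corollary 5.2.** In a $C$-coverable MDP from a finite class $\mathcal P$, with $C$ and $\mathcal P$ known, an algorithm achieves $R_T=\tilde O(m^{11/2}H\sqrt{C(C+\ln|\mathcal P|)T})$ with high probability. For low-rank MDPs one may take $C=2d|\mathcal A|$.

In Sections 5.1 and 5.2 we assume that every frame satisfies (2). In those sections, $O(\cdot)$ hides absolute constants that do not depend on $\lambda$. We begin with four properties of the density.

**Lemma 5.2.** Let $Z$ satisfy (2) and have a log-concave density $p$ that attains its maximum. Let $D(z)=\ln(\max p/p(z))$.

(a) Every closed halfspace containing a point of norm at most $3\rho$ has probability at least $1/4$.

(b) If $\|g\|\le1/2$, then $\ln\mathbb Ee^{\langle g,Z\rangle}\le\sigma\|g\|+O(\|g\|^2)$.

(c) If $0<a<1$, then $\mathbb Ee^{aD(Z)}\le(1-a)^{-m}$.

(d) If $p(z)>0$, then $\|z\|\le3(m+1+D(z))$.

*Proof.* Marginals of $Z$ are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and it satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|>s]\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).

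The halfspace in (a) contains a point within $3\rho+\sigma\le0.1$ of the mean. Its probability is therefore at least $1/e-0.1>1/4$.

For (b), write $\langle g,Z-\mathbb EZ\rangle=aY$ with $|a|\le\sqrt2\|g\|\le1/\sqrt2$. Then use $e^x\le1+x+x^2e^{|x|}$ and the tail bound.

For (c), let $z^\circ$ maximize $p$. Integrate the inequality $p(z)^{1-a}p(z^\circ)^a\le p((1-a)z+az^\circ)$ over $z$.

For (d), put $D=D(z)$, $s=1/(m+1+D)$ and $\bar z=\mathbb EZ$. Let $e$ be a unit vector parallel to $z-\bar z$. Log-concavity gives $p((1-s)x+sz)\ge p(x)\exp(-sD)$. Changing variables in the variance of $\langle e,Z\rangle$, we get

$$\begin{aligned}2&\ge(1-s)^m\exp(-sD)\,\mathbb E\big\langle e,(1-s)(Z-\bar z)+s(z-\bar z)\big\rangle^2\\&\ge(1-s)^m\exp(-sD)\,s^2\|z-\bar z\|^2.\end{aligned}$$

Since $1-s\ge\exp(-1/(m+D))$, we have $(1-s)^m\exp(-sD)\ge\exp(-1)$. Thus $\|z-\bar z\|\le2.4(m+1+D)$, and (d) follows from $\|\bar z\|\le\sigma$. $\square$

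Part (a) applies to $u_t+\sigma w_t$. Hence every target lies in the support of $p$, so $\|y_t\|\le2$. It also shows that a rejection leaves mass at least $1/4$ on each side of the cut. In particular, (3) is well defined.

### 5.1 Bounding the Steering Error

**Lemma 5.3.** With probability at least $1-2\delta$, every returned halfspace contains $K+rB$, and

$$\sum_{t\text{ accepted}}\|x_t-y_t\|\le E.\tag{4}$$

*Proof.* In an accepted episode, the width of the executed component lies in $[0,2]$, and its conditional mean is the quantity $\bar b_t$ of Lemma 4.1. By Definition 3.1 and the Azuma–Hoeffding inequality, with probability at least $1-2\delta$ all answers are correct and $\sum_{t\text{ accepted}}\bar b_t\le W+\sqrt{2T\iota}$. Now apply Lemma 4.1. $\square$

The rest of the regret analysis uses the MDP only through this lemma.

### 5.2 Bounding the Regret of a Phase

For a convex function $f:\mathbb R^m\to\mathbb R$ and a uniform unit vector $w$, define

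$$F(u)=\mathbb Ef(u+\sigma w),\qquad v_u=F(u)-F(0),\qquad g_u=\frac m\sigma\mathbb E[f(u+\sigma w)w].\tag{5}$$

These local quantities give lower bounds on $f$ that hold everywhere.

**Lemma 5.4.** Suppose that $v_u\le2\gamma$ for all $u\in\mathcal U$. Then $\|g_0\|\le4\sqrt m\,\gamma/\rho$. Moreover, for all $u\in\mathcal U$ and $z\in\mathbb R^m$,

$$f(z)\ge F(0)+v_u+2\langle g_0,u\rangle+\langle g_u,z-3u\rangle-36\lambda\gamma.$$

*Proof.* Subtracting a constant, assume $f(0)=0$. Let $a=\max_{u\in\mathcal U}f(u)\ge0$. If $\|z\|_1\le\rho$, convexity gives $f(z)\le a\|z\|_1/\rho$. Hence $f\le\lambda a$ on $\sigma B$ and $f\le2\lambda a$ on $2\sigma B$. Jensen's inequality gives $a\le\max_uF(u)\le\lambda a+2\gamma$, so $a\le3\gamma$.

Let $X$ be uniform on the ball $u+\sigma B$. The divergence theorem gives

$$\mathbb E\nabla f(X)=g_u,\qquad\mathbb E\langle\nabla f(X),X-u\rangle=m\big(F(u)-\mathbb Ef(X)\big).$$

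By convexity, the second expectation is at least $\mathbb Ef(X)-f(u)\ge0$. Since $m\ge1$, it follows that

$$\mathbb E\big[f(X)+\langle\nabla f(X),X-u\rangle\big]\ge F(u).$$

Next, $2u-X=X-2(X-u)$ and $2(X-u)\in2\sigma B$. Therefore

$$\mathbb E\langle\nabla f(X),2u-X\rangle\ge\mathbb E\big[f(X)-f(2(X-u))\big]\ge f(u)-2\lambda a.$$

Take expectations in $f(z)\ge f(X)+\langle\nabla f(X),z-X\rangle$, using the decomposition

$$z-X=(z-3u)+(X-u)+2(2u-X).$$

The two preceding bounds give

$$f(z)\ge F(u)+2f(u)+\langle g_u,z-3u\rangle-4\lambda a.\tag{6}$$

As $F(0)\ge0$, the case $u=0$ of (6) yields $f(z)\ge\langle g_0,z\rangle-4\lambda a$. Using this to bound $f(u)$ in (6) proves the stated lower bound, because $12\lambda a\le36\lambda\gamma$. Evaluating it at $z=\pm\rho e_i$ gives $\rho\|g_0\|_\infty\le(1+4\lambda)a\le4\gamma$. $\square$

For a phase with frame $M$, let $\mathcal I$ be its set of accepted episodes. From now on, $F$, $v$ and $g$ denote the quantities (5) for the convex function

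$$f(z)=\eta\sum_{t\in\mathcal I}f_t(M(z)).$$

**Lemma 5.5.** Outside an event of probability $\delta$, inequality (4) implies the following at the end of every phase. For all $u\in\mathcal U$,

$$|\hat F(u)-F(u)|\le\xi/2,\qquad\|\hat g_u-g_u\|\le\xi,\qquad v_u\le2\gamma.\tag{7}$$

In addition,

$$\eta\sum_{t\in\mathcal I}f_t(x_t)\le F(0)+\tfrac12\min_u\hat v_u+O(\lambda\gamma).\tag{8}$$

*Proof.* For every episode, accepted or not, define

$$\tilde c_t=c_t-f_t(x_t)+f_t(y_t),\qquad\Xi_t(u)=\frac{\mathbb 1\{u_t=u\}}{q_t(u)}\,\tilde c_t\,(1,w_t)\in\mathbb R^{m+1}.$$

Then $|\tilde c_t-c_t|\le\|x_t-y_t\|\le3$. Condition on everything before the draw of $(u_t,w_t)$, including $f_t$ and the current frame $M$. The conditional mean of $\Xi_t(u)$ is

$$\mathbb E_w\big[f_t(M(u+\sigma w))(1,w)\big].$$

Both its norm and its conditional second moment are $O(m/\lambda)$.

We use the vector form of Freedman's inequality (Tropp, 2011). Consider a martingale in $\mathbb R^k$ with increments of norm at most $G$ and total conditional second moment at most $V$. With probability at least $1-\epsilon$, its norm is $O(\sqrt{V\ln(2k/\epsilon)}+G\ln(2k/\epsilon))$.

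Apply this to every probe and every interval of episodes. With probability at least $1-\delta/2$, all the centered sums of $\Xi_t(u)$ have norm $O((\sqrt{mT\iota}+m\iota)/\lambda)$. We may assume $T\ge m\iota$, since otherwise Theorem 5.1 holds for any learner. The bound is then $O(\sqrt{mT\iota}/\lambda)$. Likewise, with probability at least $1-\delta/2$, the sum of $c_t-f_t(x_t)$ over every interval has absolute value $O(\sqrt{T\iota})$.

A rejection ends the phase, so $\mathcal I$ is an interval. These bounds therefore apply to it, with no conditioning on acceptance. By (4), replacing $\tilde c_t$ with $c_t$ changes the sum over $\mathcal I$ by $O(mE/\lambda)$. Hence the errors of $\hat F(u)$ and $\hat g_u$ are at most

$$\frac{\eta m}{\sigma}\cdot O\Big(\frac{\sqrt{mT\iota}+mE}{\lambda}\Big)=O\Big(\frac{\lambda^3}{m^2}\Big)=O(\lambda\xi).$$

This proves the first two parts of (7). One episode changes each $\hat v_u$ by at most $\eta n/\lambda\le\xi$. The stopping rule thus gives $\hat v_u\le\gamma+\xi$, and so $v_u\le\gamma+2\xi\le2\gamma$.

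For (8), let $\hat c_t(u)=c_t\mathbb 1\{u_t=u\}/q_t(u)$, so that $c_t=\langle q_t,\hat c_t\rangle$. Within the phase, $\tilde q_t$ is exponential weights with rate $\alpha$ on the losses $\hat c_t\in[-n/\lambda,n/\lambda]^n$. Its regret on these losses is at most

$$\frac{\ln n}{\alpha}+\frac{\alpha Tn^2}{2\lambda^2}\le\frac\xi\eta$$

(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consequently,

$$\eta\sum_{t\in\mathcal I}c_t\le\hat F(0)+(1-\lambda)\min_u\hat v_u+\lambda\max_u\hat v_u+\xi.$$

Now use $\min_u\hat v_u\le\hat v_0=0$ and $\max_u\hat v_u\le2\gamma$. Replacing $c_t$ by $f_t(x_t)$ and $\hat F(0)$ by $F(0)$ costs $O(\xi)=O(\lambda\gamma)$. $\square$

The next lemma is the central step. A complete phase leaves no additive error, so the number of phases never has to be bounded.

**Lemma 5.6.** On the events of Lemmas 5.3 and 5.5, every complete phase and every $x\in K+rB$ satisfy

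$$\eta\sum_{t\text{ in the phase}}\big(f_t(x_t)-f_t(x)\big)\le\ln\frac{p'(x)}{p(x)}.$$

For an incomplete phase, the same inequality holds with $1$ added to the right side.

*Proof.* No cut removes $x$, so both densities are positive at $x$. Let $z=M^{-1}(x)$, and take $Z$ and $D$ in frame coordinates as in Lemma 5.2. Lemma 5.4, the bounds (7) and Lemma 5.2(d) give

$$\begin{aligned}f(z)-F(0)&\ge\hat\ell(z)-\xi(2+\|z\|)-36\lambda\gamma\\&\ge\hat\ell(z)-3\xi D(z)-O(\lambda\gamma),\end{aligned}\tag{9}$$

where we used $m\xi=\lambda\gamma$. The update (3) can be written as

$$\ln\frac{p'(x)}{p(x)}=3\xi D(z)-\hat\ell(z)-\ln N,\qquad N=\mathbb E\big[e^{3\xi D(Z)-\hat\ell(Z)}\mathbb 1\{M(Z)\in\mathcal H\}\big].\tag{10}$$

To bound $N$, write $\hat\ell=\hat\ell_0+\chi$. Here $\hat\ell_0(z)=\langle\hat g_0,z\rangle$ and $\chi\ge0$. Let

$$J=\mathbb E\big[e^{-3\chi(Z)}\mathbb 1\{M(Z)\in\mathcal H\}\big]\le1.$$

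By Lemma 5.4 and (7), $\|\hat g_0\|=O(\sqrt m\,\gamma)$. Hölder's inequality and parts (b) and (c) of Lemma 5.2 yield

$$\begin{aligned}3\ln N&\le\ln\mathbb Ee^{9\xi D(Z)}+\ln\mathbb Ee^{-3\langle\hat g_0,Z\rangle}+\ln J\\&\le O\big(m\xi+\sigma\sqrt m\,\gamma+m\gamma^2\big)+\ln J\\&=O(\lambda\gamma)+\ln J.\end{aligned}$$

A rejected episode contributes at most $3\eta=O(\lambda\gamma)$ to the left side of the lemma. Combining this with (8), (9) and (10), we obtain

$$\eta\sum_{t\text{ in the phase}}\big(f_t(x_t)-f_t(x)\big)\le\ln\frac{p'(x)}{p(x)}-G+O(\lambda\gamma),\tag{11}$$

where

$$G=-\tfrac13\ln J-\tfrac12\min_u\hat v_u.$$

Both terms of $G$ are nonnegative, which settles the incomplete phase. We claim that $G\ge\gamma/32$ for a complete phase. There are three cases.

*The phase ended in a rejection.* The cut removes mass at least $1/4$. So $J\le3/4$ and $G\ge\frac13\ln\frac43\ge\gamma/32$.

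*Some $u$ has $\hat v_u\ge\gamma$ and $\hat v_{-u}\le-\gamma/2$.* Then $G\ge\gamma/4$.

*Some $u$ has $\hat v_u\ge\gamma$ and $\hat v_{-u}>-\gamma/2$.* By the definition of the affine pieces,

$$(\hat\ell_u-\hat\ell_0)(3u)+(\hat\ell_{-u}-\hat\ell_0)(-3u)=\hat v_u+\hat v_{-u}>\gamma/2.$$

One of the two summands is at least $\gamma/4$. The corresponding affine function is at most $\chi$, and it is at least $\gamma/4$ on a halfspace containing $3u$ or $-3u$. Lemma 5.2(a) then gives

$$J\le1-\tfrac14\big(1-e^{-3\gamma/4}\big)\le1-\frac{3\gamma}{32},$$

so $G\ge\gamma/32$.

For small enough $\lambda$, the term $O(\lambda\gamma)$ in (11) is at most $\gamma/32$. This proves the lemma. $\square$

### 5.3 Bounding the Total Regret and the Running Time

*Proof of Theorem 5.1.* First assume that all frames satisfy (2). The events of Lemmas 5.3 and 5.5 hold together with probability at least $1-3\delta$. Let $p_1$ and $p_{\rm end}$ be the first and last densities. Summing Lemma 5.6 over the phases gives, simultaneously for all $x\in K+rB$,

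$$\eta\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\le\ln\frac{p_{\rm end}(x)}{p_1(x)}+1.$$

Fix any $x^*\in K$. Since $p_{\rm end}$ integrates to one, some $x\in x^*+rB$ has $p_{\rm end}(x)\le1/\operatorname{vol}(rB)$. At this point the density ratio is at most $(2T)^m$. Replacing $x$ by $x^*$ changes the total loss by at most $rT=1$. Hence

$$R_T\le\frac{m\ln(2T)+1}{\eta}+1,$$

which is the claimed bound.

It remains to compute the frames. We use the following standard consequence of the ellipsoid method and of log-concave rounding and sampling (Lovász and Vempala, 2006, 2007). Let $\Omega\subseteq2B$ be a convex set with a separation oracle, containing a ball of radius $r$. Let $\Phi$ be convex and $L$-Lipschitz, with value and subgradient oracles. Then the density proportional to $e^{-\Phi}\mathbb 1_\Omega$ can be sampled to total variation error $\epsilon$ in time polynomial in $m$, $\ln(2+L)$, $\ln(1/r)$ and $\ln(1/\epsilon)$.

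Our densities have this form. The set $\Omega$ is $2B$ intersected with at most $T$ halfspaces, and on the events above it contains $K+rB$. The function $\Phi$ is a combination, with coefficients in $[0,1]$, of at most $T$ explicit functions $\hat\ell\circ M^{-1}$. The coefficients of each $\hat\ell$ are polynomially bounded, so only the linear part of $M^{-1}$ needs a bound.

Summing Lemma 5.6 over the earlier phases shows that $p\ge p_1e^{-3\eta T}$ on $K+rB$. Thus $p$ dominates $(r/2)^me^{-3\eta T}$ times the uniform distribution on a ball of radius $r$. It follows that

$$\operatorname{Cov}(p)\succeq(r/2)^me^{-3\eta T}\frac{r^2}{m+2}\,I.$$

By (2), the linear part of $M^{-1}$ has norm at most $\exp(\operatorname{poly}(m,T))$. So $\ln(2+L)$ is polynomial in $m$ and $T$, and sampling is efficient.

Let $\hat a$ and $\hat\Sigma$ be the empirical mean and covariance of $\operatorname{poly}(m,\ln(T/\delta))$ samples. By the exponential tail bound used in Lemma 5.2, the map $M(z)=\hat a+\sqrt{2/3}\,\hat\Sigma^{1/2}z$ satisfies (2) with probability at least $1-\delta/T$.

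Finally, couple the algorithm with an ideal run in which any incorrect frame is replaced by a correct one. The analysis above applies to the ideal run. The probability that its good events hold while the two runs differ is at most $\delta$. The total failure probability is therefore at most $4\delta$. $\square$

**Remark 5.1.** Mixtures can be avoided in tabular MDPs. For layered MDPs, Rosenberg and Mansour (2019) construct explicit confidence polytopes that contain all true occupancy measures with high probability. They also show that playing the Markov policies induced by points of these polytopes incurs total $\ell_1$ occupancy error $\tilde O(H|\mathcal S|\sqrt{|\mathcal A|T})$. We may replace Steer by projection onto the image of the current polytope under the measurement map, rejecting when the distance exceeds $r$. The conclusion of Lemma 5.3 then holds with $E=\tilde O(|\mathcal S|\sqrt{|\mathcal A|T})$. So the $\sqrt T$ rate also holds with the Markov policies used by Moreno et al. (2025).

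## 6 Conclusions and Future Work

Certified planning for known linear rewards is enough to compete with adversarial convex losses under bandit feedback. This gives $\sqrt T$ regret in polynomial time for linear MDPs, and the same rate for coverable model classes.

The power of $m$ in Theorem 5.1 is larger than the best known for a given decision set, and we do not know whether an unknown set must cost more. Two other questions remain. Can a planner that certifies only values, without estimating $\mu(\pi)$, support the same rate? And can the measurement maps themselves be learned?

## A Proof of Theorem 3.1

We extend the least-squares value iteration of Jin et al. (2020) so that it also evaluates the policy it returns. Let

$$\iota'=\ln\frac{3dmHT|\mathcal A|}{\delta},\qquad\beta=C_0\sqrt{(d^2+m)\iota'},\qquad\tau=\frac1{HT\ln(2|\mathcal A|)},$$

where $C_0$ is a large absolute constant. Before episode $t$, write $\phi_h^k=\phi(s_h^k,a_h^k)$ for $k<t$ and define

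$$\Lambda_h=I+\sum_{k<t}\phi_h^k(\phi_h^k)^\top,\qquad\hat P_hV=\phi^\top\Lambda_h^{-1}\sum_{k<t}\phi_h^kV(s_{h+1}^k),\qquad\Gamma_h=\beta\|\phi\|_{\Lambda_h^{-1}}.$$

Let $[\,\cdot\,]$ denote clipping to $[-1,1]$, and write $(\pi_hQ)(s)=\sum_a\pi_h(a|s)Q(s,a)$. On query $\theta$, start from zero functions at step $H+1$ and compute, for $h=H,\dots,1$,

$$Q_h=\big[\langle\theta,\psi_h\rangle+\hat P_hV_{h+1}+\Gamma_h\big],\qquad\pi_h(a|s)\propto e^{Q_h(s,a)/\tau},\qquad V_h=\pi_hQ_h,$$

$$G_h^j=\pi_h\big[\psi_h^j+\hat P_hG_{h+1}^j\big]\quad(j=1,\dots,m),\qquad U_h=\pi_h\big[2\Gamma_h+\hat P_hU_{h+1}\big].$$

Return $\pi$, the projection $\hat x$ of $(G_1^j(s_1))_j$ onto $B$, and

$$b=\min\big\{2,\ 2\sqrt m\,|U_1(s_1)|+1/T\big\}.$$

The recursions need function values only at observed states, so a query takes polynomial time.

**Concentration.** Each of $V_h$, $G_h^j$ and $U_h$ has the form $\pi'_hQ''$ with $\pi'_h\propto e^{Q'/\tau}$. Here $Q'$ and $Q''$ belong to the family

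$$\Big[\langle\vartheta,\psi_h\rangle+\langle w,\phi\rangle+\sqrt{\phi^\top A\phi}\Big],\qquad\|\vartheta\|\le1,\quad\|w\|\le T,\quad0\preceq A\preceq4\beta^2I.$$

Changing $Q'$ by $\epsilon$ in supremum norm changes $\pi'_h(\cdot|s)$ by at most $2\epsilon/\tau$ in $\ell_1$. A grid on the parameters therefore gives a $1/T$-cover of this function class in supremum norm, whose size $\mathcal N$ satisfies

$$\ln\mathcal N=O\big((d^2+m)(\iota'+\ln\beta)\big).$$

Lemma D.4 of Jin et al. (2020) applies to any class bounded by $1$ that has such a cover. With a union bound over $h$, it gives the following with probability at least $1-\delta/2$. For all $t$, all $h$ and all $V$ in the class for step $h+1$,

$$\Big\|\sum_{k<t}\phi_h^k\big(V(s_{h+1}^k)-P_hV(s_h^k,a_h^k)\big)\Big\|_{\Lambda_h^{-1}}^2\le2d\ln(1+T)+4\ln\frac{2H\mathcal N}{\delta}+8.$$

Call the vector inside the norm $\varepsilon_V$. We have $P_hV=\langle\phi,w_V\rangle$ with $\|w_V\|\le\sqrt d$, and

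$$(\hat P_h-P_h)V=\phi^\top\Lambda_h^{-1}(\varepsilon_V-w_V).$$

For large enough $C_0$, Cauchy–Schwarz gives

$$|(\hat P_h-P_h)V|\le\Gamma_h\tag{12}$$

pointwise, for all episodes and all possible queries.

**Correctness.** By (12) and backward induction, $U_h\ge0$ and

$$\pi_h\min\{1,\Gamma_h+P_hU_{h+1}\}\le U_h\le\pi_h\big(3\min\{1,\Gamma_h\}+P_hU_{h+1}\big).\tag{13}$$

Let $V^\pi$ and $G^{j,\pi}$ be the true values of $\pi$ for the rewards $\langle\theta,\psi\rangle$ and $\psi^j$. We claim that

$$|V_h-V_h^\pi|\le2U_h,\qquad|G_h^j-G_h^{j,\pi}|\le2U_h.$$

Assume this at step $h+1$. The true action values lie in $[-1,1]$, so clipping cannot increase the distance to them. By (12), each action value at step $h$ therefore has error at most $\min\{2,\,2\Gamma_h+2P_hU_{h+1}\}$. Averaging over $\pi_h$ and using the left side of (13) completes the induction. In particular, $\|\hat x-\mu(\pi)\|\le2\sqrt m\,U_1(s_1)$.

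Let $V^*$ be the optimal value for the reward $\langle\theta,\psi\rangle$. The softmax satisfies $\pi_hQ_h\ge\max_aQ_h-\tau\ln|\mathcal A|$. Together with (12), another backward induction gives $V_h\ge V_h^*-(H-h+1)\tau\ln|\mathcal A|$. Hence

$$\sup_{x\in K}\langle\theta,x\rangle=V_1^*(s_1)\le\langle\theta,\mu(\pi)\rangle+2U_1(s_1)+1/T.$$

Both errors in (1) are always at most $2$, so the answer is correct.

**Budget.** The right side of (13) gives $U_1(s_1)\le3\,\mathbb E^\pi\sum_h\min\{1,\Gamma_h\}$. For each $h$, the elliptical potential bound gives $\sum_t\|\phi_h^t\|^2_{\Lambda_h^{-1}}\le2d\ln(1+T)$, where $\Lambda_h$ is taken before episode $t$. Apply Cauchy–Schwarz and the Azuma–Hoeffding inequality. With an additional failure probability of $\delta/2$, the values $U_1(s_1)$ of the executed policies sum to at most

$$3\beta H\sqrt{2dT\ln(1+T)}+3H\sqrt{T\iota'}.$$

Their widths therefore sum to $O(H\iota'\sqrt{md(d^2+m)T})$. $\square$

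## B Proof of Theorem 3.2

We combine optimistic likelihood sets (Q. Liu et al., 2023) with the coverability argument of Xie et al. (2023). Take densities with respect to the sum of the kernels in $\mathcal P$, and set

$$\beta=\ln\frac{H|\mathcal P|}{\delta},\qquad L_{t,h}(P')=\sum_{k<t}\ln P'_h(s_{h+1}^k|s_h^k,a_h^k).$$

Let $\mathcal P_t$ consist of the models whose value of $L_{t,h}$ is within $2\beta$ of the maximum for every $h$. Write $\mu^{P'}(\pi)$ for the expected measurements of $\pi$ under $P'$. On query $\theta$, maximize $\langle\theta,\mu^{P'}(\pi)\rangle$ over $P'\in\mathcal P_t$ and over $\pi$. Return the maximizing $\pi$ together with

$$\hat x=\mu^{P'}(\pi),\qquad b=\max_{P''\in\mathcal P_t}\|\mu^{P''}(\pi)-\hat x\|.$$

If $\mathcal P_t$ is empty, answer arbitrarily. Whenever $P\in\mathcal P_t$, both parts of (1) are immediate.

**Concentration.** Let

$$\Delta_h^{P'}(s,a)^2=1-\int\sqrt{P_h(\cdot|s,a)P'_h(\cdot|s,a)}$$

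be the squared Hellinger distance. Let $\mathbb E_k$ denote expectation over the true trajectory of the policy executed in episode $k$. For each $P'$ and $h$, the process

$$\exp\Big(\tfrac12\big(L_{t,h}(P')-L_{t,h}(P)\big)+\sum_{k<t}\mathbb E_k(\Delta_h^{P'})^2\Big)$$

is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of these processes ever exceeds $e^\beta$.

On this event $L_{t,h}(P')-L_{t,h}(P)\le2\beta$ for all $P'$, so $P\in\mathcal P_t$ for all $t$. Moreover, every $P'\in\mathcal P_t$ satisfies $\sum_{k<t}\mathbb E_k(\Delta_h^{P'})^2\le2\beta$.

**Budget.** Fix $h$. Let $\omega_t\le C$ be the density of $(s_h,a_h)$ under the policy executed in episode $t$, with respect to $\varrho_h$. Let $N_t=C+\sum_{k<t}\omega_k$. For $P'\in\mathcal P_t$, Cauchy–Schwarz gives

$$\mathbb E_t\Delta_h^{P'}\le\sqrt{\mathbb E_{\varrho_h}\big[N_t(\Delta_h^{P'})^2\big]\;\mathbb E_{\varrho_h}\big[\omega_t^2/N_t\big]}\le\sqrt{(C+2\beta)\,C\;\mathbb E_{\varrho_h}[\omega_t/N_t]}.$$

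Since $\omega_t\le N_t$, we have pointwise

$$\sum_t\frac{\omega_t}{N_t}\le2\sum_t\ln\frac{N_{t+1}}{N_t}\le2\ln(1+T).$$

Therefore

$$\sum_t\max_{P'\in\mathcal P_t}\mathbb E_t\Delta_h^{P'}\le\sqrt{2C(C+2\beta)T\ln(1+T)}.$$

Coupling the two models one step at a time shows that their trajectory laws are within total variation distance $\sqrt2\sum_h\mathbb E_t\Delta_h^{P'}$. The total measurement of a trajectory lies in $B$, so $\|\mu^{P'}(\pi)-\mu(\pi)\|$ is at most twice this distance. By the triangle inequality, the executed width in episode $t$ is at most

$$4\sqrt2\sum_h\max_{P'\in\mathcal P_t}\mathbb E_t\Delta_h^{P'}.$$

Summing over $t$ gives the stated budget. $\square$
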